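# The Size of the Space of Monostationarity in Multisite Phosphorylation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multisite phosphorylation can act as a cellular switch because its reaction network admits several steady states. How often it does so has mainly been studied by sampling reaction rate constants for small numbers of sites. Cai, Himmelmann and Ostermann, for instance, measure the region of monostationarity of dual phosphorylation with uniform samples from a cube. We determine the outcome of this experiment for the $n$-site network as $n$ grows. The rate constants that preclude multistationarity fill a fraction $n^{-1}\exp\big((\log n)^{1/3+o(1)}\big)$ of the cube. For fixed total amounts, the number of positive steady states divided by $\log n$ converges in probability to a constant. This constant is positive exactly when the amount of substrate exceeds the difference between the amounts of the two enzymes, and it is $1/2$ when the enzymes are balanced. The proofs use that the relevant Newton polygon is the concave majorant of a random walk.

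## 1 Introduction

A chemical reaction network with mass-action kinetics is a polynomial system of differential equations. It is *multistationary* if several positive steady states share the same conserved quantities. Rate constants are rarely known with precision, so it matters not only whether multistationarity is possible, but also how much of parameter space it occupies.

The standard test case is the sequential distributive *$n$-site phosphorylation network*. A kinase $E$ and a phosphatase $F$ act on phosphoforms $S_0,\dots,S_n$ through

$$
S_{i-1}+E\underset{\kappa_{6i-4}}{\overset{\kappa_{6i-5}}{\rightleftharpoons}}ES_{i-1}\xrightarrow{\kappa_{6i-3}}S_i+E,\qquad
S_i+F\underset{\kappa_{6i-1}}{\overset{\kappa_{6i-2}}{\rightleftharpoons}}FS_i\xrightarrow{\kappa_{6i}}S_{i-1}+F,\qquad 1\le i\le n.
$$

For given total amounts there are at most $2n-1$ positive steady states, and specially chosen parameters give at least $n$ [20, 21]. For $n=2$, conditions for mono- and multistationarity were found in [4, 9]. Cai, Himmelmann and Ostermann [3] improved the certificates of [9] and compared them by the volume they certify in a cube. Their data place the monostationary fraction of the cube between $0.49$ and $0.5$. For general $n$, Feliu et al. [10] give sufficient conditions for each behavior and prove that both regions are connected. Their sizes remained unknown.

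Typical parameters have mostly been explored numerically. Thomson and Gunawardena [19] sampled networks with up to twelve sites. By analogy with Kac's law for the real roots of a polynomial with independent coefficients [15], they suggested that many steady states are rare. Nam et al. [16] sampled two-site systems and observed a threshold in the amount of substrate. Kac–Rice integrals give the expected number of steady states of a fixed network [11]. The asymptotic results of [13] concern random network structure rather than random rate constants.

In this article we use the sampling measure of [3] and answer both questions for large $n$. The monostationary fraction of the cube is

$$
n^{-1}\exp\big((\log n)^{1/3+o(1)}\big).
$$

For fixed total amounts $E_T,F_T,S_T$, a typical network has $(\gamma+o(1))\log n$ positive steady states. Here $\gamma>0$ if and only if $S_T>|E_T-F_T|$, and $\gamma=1/2$ if $E_T=F_T$. Both results hold for the full mass-action system, without a Michaelis–Menten approximation. They are counterparts of Kac's law and of the theorem of Dembo et al. [5] on the probability of having no real roots. Those theorems do not apply here, because our coefficients are exponentials of a random walk.

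The substrate concentrates near the vertices of the concave majorant of this walk, as in Golosov's localization for random environments [12]. Concave majorants have been used to locate roots of random polynomials by Kabluchko and Zaporozhets [14], and we use their combinatorial description by Abramson and Pitman [1]. The new point is that monostationarity forces *two* quantities attached to the vertices to increase simultaneously. Heuristically, a majorant with $k$ faces has probability about $(\log n)^k/(n\,k!)$, and each ordering costs another $1/k!$. Optimizing over $k$ gives the exponent $1/3$.

We describe the steady states in Section 2.1 and the random walk in Section 2.2, and connect them in Section 2.3. Theorem 3.1 gives the volume of the region of monostationarity, and Theorem 3.2 the typical number of steady states. Two lemmas on random walks are proved in Appendix A.

## 2 Preliminaries

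The letters $c,C$ denote positive constants that may change from line to line. They may depend on fixed parameters such as the total amounts, but never on $n$, which is assumed large. "With high probability" means with probability tending to $1$.

### 2.1 Multisite Phosphorylation Networks

A vector $\kappa\in\mathbb R^{6n}_{>0}$ *precludes multistationarity* if there is exactly one positive steady state for all total amounts $E_T,F_T,S_T>0$ of kinase, phosphatase and substrate. These vectors form the *region of monostationarity* $\mathcal M_n$.

We use the standard parametrization of the steady states [19, 21]. The $i$-th *step* is the triple $(X_i,p_i,q_i)$ with

$$
p_i=\frac{\kappa_{6i-5}}{\kappa_{6i-4}+\kappa_{6i-3}},\qquad q_i=\frac{\kappa_{6i-2}}{\kappa_{6i-1}+\kappa_{6i}},\qquad X_i=\log\frac{\kappa_{6i-3}\,p_i}{\kappa_{6i}\,q_i}.
$$

We call $X_i$ its *increment* and the inverse Michaelis–Menten constants $p_i,q_i$ its *marks*. Put $p_{n+1}=q_0=0$, $V_i=X_1+\dots+X_i$ and

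$$
w_i(t)=e^{V_i+ti},\qquad z_i=(p_{i+1},q_i),\qquad Z(t)=(P(t),Q(t))=\frac{\sum_{i=0}^n w_i(t)z_i}{\sum_{i=0}^n w_i(t)}.
$$

Let $x_E,x_F$ be the free enzyme concentrations and $t=\log(x_E/x_F)$. The steady state equations say that $[S_i]=[S_0]w_i(t)$, $[ES_{i-1}]=p_ix_E[S_{i-1}]$ and $[FS_i]=q_ix_F[S_i]$. With $\sigma=\sum_i[S_i]$, the conservation laws become

$$
E_T=x_E(1+\sigma P),\qquad F_T=x_F(1+\sigma Q),\qquad S_T=\sigma+(E_T-x_E)+(F_T-x_F).\tag{1}
$$

For any $(P,Q)\in\mathbb R_{>0}^2$, system (1) has a unique positive solution $(\sigma,x_E,x_F)$. Indeed, after eliminating $x_E$ and $x_F$, the last right-hand side increases from $0$ to $\infty$ with $\sigma$. Put $\Psi(P,Q)=\log(x_F/x_E)$. The positive steady states then correspond bijectively to the real zeros of

$$
H(t)=t+\Psi(Z(t)).
$$

With $\varphi=\sigma P/(1+\sigma P)$ and $\psi=\sigma Q/(1+\sigma Q)$, implicit differentiation of (1) gives

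$$
(\sigma+x_E\varphi+x_F\psi)\,d\Psi=\sigma\Big(\varphi\frac{dP}P-\psi\frac{dQ}Q\Big)+(x_E+x_F)\varphi\psi\Big(\frac{dP}P-\frac{dQ}Q\Big).\tag{2}
$$

We also need a polynomial equation. Let $u=x_E/x_F$ and $\Delta=uF_TP-E_TQ$. By (1), we have $\Delta=ux_F(P-Q)$, $\sigma\Delta=E_T-uF_T$ and $\sigma=S_T-E_T-F_T+(1+u)x_F$. Hence $\log u+\Psi(P,Q)=0$ implies the vanishing of

$$
R(u,P,Q)=\Delta\big[(S_T-E_T-F_T)u(P-Q)+(1+u)\Delta\big]-u(P-Q)(E_T-uF_T).
$$

The coefficients of $P^2$ and $Q^2$ are $u^2F_T(S_T-E_T+uF_T)$ and $E_T(uS_T-uF_T+E_T)$. The two brackets add up to $(1+u)S_T$, so for $u\in[1/e,1]$ one of these coefficients is at least $c$. On each line parallel to the corresponding axis,

$$
\operatorname{length}\{|R(u,\cdot,\cdot)|\le\varepsilon\}\le C\sqrt\varepsilon.\tag{3}
$$

The next lemma is a form of the reduction to two variables in [10, Cor. 3.9].

**Lemma 2.1.** *We have $\kappa\in\mathcal M_n$ if and only if*
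$$
G(t,\sigma)=t+\log\frac{1+\sigma P(t)}{1+\sigma Q(t)}
$$
*is nondecreasing in $t$ for every fixed $\sigma>0$.*

*Proof.* Suppose $t_1<t_2$ and $G(t_1,\sigma)>r>G(t_2,\sigma)$. Take $(E_T,F_T,S_T)=(\varepsilon e^r,\varepsilon,\sigma)$. As $\varepsilon\to0$, $H(t)$ tends to $G(t,\sigma)-r$. So $H(t_1)>0>H(t_2)$ for small $\varepsilon$. Since $H(t)-t$ is bounded, $H$ has at least three zeros.

Conversely, suppose $\partial_tG\ge0$. Letting $\sigma\to\infty$ gives $y:=(\log(P/Q))'\ge-1$. By (2),
$$
(\sigma+x_E\varphi+x_F\psi)H'=\sigma\,\partial_tG+x_E\varphi(1+\psi y)+x_F\psi(1+\varphi y)>0.\qquad\square
$$

**Example 2.2.** For $n=2$, the function $G(t,\infty)$ runs from $\log(\kappa_6/\kappa_3)$ to $\log(\kappa_{12}/\kappa_9)$. Thus $\kappa_3\kappa_{12}<\kappa_6\kappa_9$ enables multistationarity, as shown in [4].

### 2.2 Concave Majorants of Random Walks

From now on $\kappa$ is uniform on $[0,1]^{6n}$. Rescaling $\kappa$ does not change the steady states, so any cube $[0,N]^{6n}$ gives the same results. The steps are independent and identically distributed.

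The *mirror image* of a sequence of steps is obtained by reversing its order and replacing each $(X,p,q)$ by $(-X,q,p)$. This preserves the distribution, exchanges the two enzymes and replaces $t$ by $-t$.

**Lemma 2.3.** *A step $(X,p,q)$ has the following properties.*

*(a) The density $f$ of $X$ is even, and $ce^{-|x|}\le f(x)\le C_\theta e^{-\theta|x|}$ for every $\theta\in(0,1)$. The density of each mark is at most $C(1+y)^{-3}$.*

*(b) Given $X=x$, the density of $(p,q)$ is at most $Ce^{|x|}(1+p)^{-3}(1+q)^{-3}$. It is bounded away from zero when $(x,p,q)$ ranges over a compact subset of $\mathbb R\times\mathbb R_{>0}^2$.*

*(c) $\mathbb E[(1+p)^{3/2}(1+q)^{3/2}\mid X]\le C$.*

*Proof.* Write $p^*=\max(p,1)$, $p_*=\min(p,1)$ and $U=\kappa_3p^*$. The density of $(p,\kappa_3)$ is
$$\int_0^1(\kappa_2+\kappa_3)\mathbf 1\{\kappa_2+\kappa_3\le1/p\}\,d\kappa_2.$$
Hence $U\le1$, and the density of $(p,U)$ is at most $2(p^*)^{-3}$. For $U\le1/2$ it is at least $(p^*)^{-3}/8$. We have $X=\log(p_*/q_*)+\log(U/U')$ with an independent copy $(q,U')$ of $(p,U)$. So the density of $(X,p,q)$ lies between two constant multiples of
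$$
(1+p)^{-3}(1+q)^{-3}\exp\big(-|x-\log(p_*/q_*)|\big).
$$
The exponential factor equals $e^{-|x|}$ for $p,q\ge1$, and it is at most $e^{-\theta|x|}(p_*q_*)^{-\theta}$. This gives (a) and (b). For (c), split according to which marks exceed $1$, and note that the exponential factor does not depend on those marks. $\square$

The least concave majorant of the points $(i,V_i)$ is the Newton polygon of $\sum_ie^{V_i}u^i$. Its segments are called *faces*.

A sequence of $\ell$ steps has *slope* $s=V_\ell/\ell$ and *gaps* $g_i=si-V_i$. It is an *excursion* if $g_i>0$ for $0<i<\ell$. Almost surely, exactly one cyclic shift of a sequence is an excursion [18]. So being an excursion has probability $1/\ell$ and is independent of the slope. A *random excursion* is a sequence conditioned on this event. Its slope has variance $C/\ell$, and its density is at most $C\sqrt\ell$ by [17].

**Lemma 2.4** ([1, Thm. 1 and Cor. 3]). *The $n$ steps can be generated as follows.*

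1. *Choose $k$ and positive integers $(\ell_1,\dots,\ell_k)$ with sum $n$, with probability $1/(k!\,\ell_1\cdots\ell_k)$.*
2. *Take independent random excursions of these lengths.*
3. *Concatenate them in order of decreasing slope.*

*The excursions are then the faces.*

We always use this construction. The lengths are distributed as the cycle lengths of a uniform permutation. Hence the number of faces with length in $J\subseteq\{1,\dots,n\}$ has mean $\sum_{\ell\in J}1/\ell$, and its variance is at most its mean.

Let $\mathcal X$ be the $\sigma$-algebra generated by the lengths and the increments of the excursions. Given $\mathcal X$, the pairs $(p_i,q_i)$ are independent, with the conditional laws of Lemma 2.3.

For an excursion, put
$$
d_i=\min(i,\ell-i),\qquad W=\Big(\sum_{i=0}^\ell e^{-g_i}\Big)^4e^{|X_1|+|X_\ell|}.
$$

**Lemma 2.5.** *For every $\theta\in(0,1)$ there is $s_0>0$ such that the following holds uniformly for random excursions of length $\ell\ge3$.*

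*(a) On the event $|s|\le s_0$, the gap $g_i$, $0<i<\ell$, has density at most $C(1+y)^2d_i^{-3/2}$. Consequently,*
$$
\mathbb P\big(|s|\le s_0,\ g_i<d_i^{1/10}\text{ for some }i\text{ with }d_i\ge d\big)\le Cd^{-1/5}.
$$
*(b) $\mathbb E[W^\theta;\,|s|\le s_0]\le C$.*

**Lemma 2.6.** *There is a law $\mathbb P^\downarrow$ on infinite sequences of steps with the following property. Fix $r$ and let $\ell\to\infty$. Up to an error $o(1)$ in total variation, the first $r$ steps of a random excursion, the mirror image of its last $r$ steps, and its slope are independent, and the first two are distributed as the first $r$ steps under $\mathbb P^\downarrow$. Under $\mathbb P^\downarrow$, the marks have their usual conditional law given the increments.*

### 2.3 Monostationarity and the Newton Polygon

Set
$$
L=\log n,\qquad m=\lceil\exp(L^{1/4})\rceil,\qquad\tau=m^{-10}.
$$
Thus $m=n^{o(1)}$ exceeds every power of $L$, and $\exp(-m^{1/10})$ is smaller than every power of $1/n$. Let $\Omega$ be the event that all marks lie in $[n^{-3},n^3]$ and that there are at most $L^2$ faces. By Lemmas 2.3 and 2.4,
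$$
\mathbb P(\Omega^c)\le Cn^{-2}+\sum_{k>L^2}(1+L)^k/k!=O(n^{-2}).
$$

A face is *inner* if $|s|\le\tau$, and *outer* otherwise. The inner faces are consecutive. List all faces by decreasing length, breaking ties by their labels in Lemma 2.4. An inner face is *regular* if

- its length satisfies $\ell\ge m^{10}$,
- $g_i\ge m^{1/10}$ whenever $d_i\ge m$, and
- its slope differs by at least $m/\ell$ from the slope of every earlier face in the list.

Other inner faces are *irregular*. Condition on the lengths, with $k\le L^2$, and on the earlier faces in the list. A face with $\ell<m^{10}$ is inner with probability at most $C\tau\sqrt\ell\le Cm^{-5}$. A longer face violates the third condition with probability at most $CL^2m/\sqrt\ell$. With Lemma 2.5(a) and Chebyshev's inequality, we obtain the conditional bounds

$$
\mathbb P(\text{irregular})\le Cm^{-1/5},\qquad\mathbb P(\text{outer})\le\min\big(1,C/(\tau^2\ell)\big).\tag{4}
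$$

A vertex $v$ is *clean* if it lies between two regular faces. If their slopes are $s>s'$, put $t_v=-(s+s')/2$. Define the *window* $I_v=\{i:|i-v|\le m\}$ and
$$
A_v=\sum_{i\in I_v}e^{V_i-V_v},\qquad Z_v=(P_v,Q_v)=\frac1{A_v}\sum_{i\in I_v}e^{V_i-V_v}z_i,\qquad D_v=A_v^2\,e^{|X_v|+|X_{v+1}|}.
$$

**Lemma 2.7.** *Let $v$ be a clean vertex.*

*(a) For $i\notin I_v$ we have $w_i(t_v)\le\exp(-m^{1/10})\,w_v(t_v)$. On $\Omega$, the coordinates of $Z(t_v)$ and $Z_v$ therefore agree up to factors $1+O(m^{-9})$.*

*(b) Given $\mathcal X$, the vectors attached to the clean vertices are independent, and $Z_v$ has density at most $CD_v(1+P)^{-3/2}(1+Q)^{-3/2}$.*

*Proof.* (a) Let $\ell$ be the shorter of the two adjacent lengths. The majorant of $V_i+t_vi$ falls away from $v$ at rate at least $m/(2\ell)$. For $|i-v|>\ell/2$ it has fallen by at least $m/4$. For $m<|i-v|\le\ell/2$ the gap at $i$ is at least $m^{1/10}$. Inside the window, $e^{t_v(i-v)}=1+O(m^{-9})$.

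(b) Different windows involve different steps, which gives independence. Put $\mu_j=e^{V_j-V_v}/A_v$, and choose $i\in\{v,v+1\}$ with $|X_i|$ minimal. Then
$$
Z_v=(\mu_{i-1}p_i+P_0,\ \mu_iq_i+Q_0),\qquad\mu_{i-1}\mu_i\ge A_v^{-2}e^{-|X_i|},
$$
where $(P_0,Q_0)$ is conditionally independent of $(p_i,q_i)$. We have $1+P_v\le(1+p_i)(1+P_0)$, and likewise for $Q_v$. By Lemma 2.3(b), the density of $Z_v$ is at most
$$
CA_v^2e^{2|X_i|}(1+P)^{-3/2}(1+Q)^{-3/2}\;\mathbb E\big[(1+P_0)^{3/2}(1+Q_0)^{3/2}\mid\mathcal X\big].
$$
The expectation is bounded by Jensen's inequality and Lemma 2.3(c). $\square$

## 3 Results

As $t$ increases, $Z(t)$ passes close to the points $Z_v$ one after another. We first estimate how likely these points are to be ordered as Lemma 2.1 requires. We then count how often the path between them produces a steady state.

### 3.1 The Volume of the Region of Monostationarity

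**Theorem 3.1.** *There is $c>0$ such that, for every $\varepsilon>0$ and all sufficiently large $n$,*
$$
\frac1n\exp\big(c(\log n)^{1/3}\big)\ \le\ \operatorname{vol}\big(\mathcal M_n\cap[0,1]^{6n}\big)\ \le\ \frac1n\exp\big((\log n)^{1/3+\varepsilon}\big).
$$

*Proof of the upper bound.* **Step 1: Two orderings.** Suppose that $\kappa\in\mathcal M_n$ and that $\Omega$ holds. Let $v<v'$ be clean vertices with $|Z_v|,|Z_{v'}|\le m$. Lemma 2.1 gives $G(t_v,\sigma)\le G(t_{v'},\sigma)$, and $|t_v|,|t_{v'}|\le\tau$. Take $\sigma=m^{-5}$, and then $\sigma\to\infty$. By Lemma 2.7(a),

$$
P_{v'}-Q_{v'}\ge P_v-Q_v-Cm^{-3},\qquad\log\frac{P_{v'}}{Q_{v'}}\ge\log\frac{P_v}{Q_v}-Cm^{-3}.\tag{5}
$$

Let $\nu$ be the probability density proportional to $|y|^{-1/2}(1+|y|)^{-2/3}$. Its distribution function $\Phi$ is Hölder continuous with exponent $1/2$. The map
$$
\Lambda(P,Q)=\big(\Phi(P-Q),\ \Phi(\log(P/Q))\big)\in[0,1]^2
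$$
is injective off the diagonal. Since $|P-Q|\ge\sqrt{PQ}\,|\log(P/Q)|$, its Jacobian satisfies
$$
\nu(P-Q)\,\nu\Big(\log\frac PQ\Big)\frac{|P-Q|}{PQ}\ \ge\ c\prod_{y\in\{P,Q\}}\frac{y^{-3/4}}{(1+y)^{2/3}(1+|\log y|)^{2/3}}\ \ge\ \frac{c}{(1+P)^{3/2}(1+Q)^{3/2}}.
$$
By Lemma 2.7(b), the conditional density of $\Lambda(Z_v)$ given $\mathcal X$ is at most $CD_v$.

Let $r\le L^2$ be the number of clean vertices, and divide $[0,1]^2$ into $r^2$ equal square cells. For each clean $v$, record a special symbol if $|Z_v|>m$, and the cell of $\Lambda(Z_v)$ otherwise. Each outcome has conditional probability at most $CD_v/r^2$. For the special symbol this follows from $m^{-1/2}\le r^{-2}$.

By (5), each of the two cell indices drops by at most one between successive recorded cells. For such a sequence of indices $(a_j)$, the numbers $a_j+2j$ increase strictly in $\{1,\dots,3r\}$. So at most $2^r8^r8^r$ records are possible, and
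$$
\mathbb P(\mathcal M_n\cap\Omega\mid\mathcal X)\le C^rr^{-2r}\prod_{v\text{ clean}}D_v.
$$

**Step 2: Summation over majorants.** Let $k_1,k_2,k_3$ count the regular, irregular and outer faces. The regular faces form at most $k_2+1$ runs. Hence $k_1-k_2-1\le r\le k_1$ and $k_1!\le r!\,L^{2(k_2+1)}$.

Since $\tau m\le1$, the number $A_v$ is at most a constant times the product of the sums $\sum_ie^{-g_i}$ of the two adjacent faces. So $\prod D_v\le C^{k_1}\prod_{\rm regular}W$. Fix $\theta\in(0,1)$. A probability that is at most $x$ is also at most $x^\theta$, and therefore
$$
\mathbb P(\mathcal M_n\cap\Omega\mid\mathcal X)\le\frac{C^{k_1}L^{4(k_2+1)}}{(k_1!)^{2\theta}}\prod_{\rm regular}W^\theta.
$$

Fix the lengths and prescribe the type of each face. Integrate over the faces from the end of the list to its beginning. By Lemma 2.5(b) and (4), a face of length $\ell$ contributes, according to its type, a factor at most
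$$
a_1(\ell)=C,\qquad a_2(\ell)=Cm^{-1/5},\qquad a_3(\ell)=\min\big(1,C/(\tau^2\ell)\big).
$$
Both $\sup_\ell a_j(\ell)$ and $\sum_{\ell\le n}a_j(\ell)/\ell$ are bounded by $CL$, $CLm^{-1/5}$ and $C\log m$, respectively.

Now sum with the weights of Lemma 2.4. One of the $k$ lengths is at least $n/k$. Choose it, bound its reciprocal by $k/n$, and sum freely over the other lengths. This gives the factor $k^2/n\le L^4/n$. There are $k!/(k_1!k_2!k_3!)$ assignments of types, so
$$
\mathbb P(\mathcal M_n\cap\Omega)\le\frac{L^8}n\sum_{k_1}\frac{(CL)^{k_1}}{(k_1!)^{1+2\theta}}\sum_{k_2}\frac{(CL^5m^{-1/5})^{k_2}}{k_2!}\sum_{k_3}\frac{(C\log m)^{k_3}}{k_3!}.
$$
For $a\ge1$ we have $\sum_kx^k/(k!)^a\le(\sum_kx^{k/a}/k!)^a=\exp(ax^{1/a})$. The right-hand side is thus at most $n^{-1}\exp(CL^{1/(1+2\theta)}+CL^{1/4})$. Choose $\theta$ close to $1$ and add $\mathbb P(\Omega^c)$. $\square$

*Proof of the lower bound.* **Step 1: Sharp vertices.** Fix a small absolute constant $\delta>0$, and then a large constant $B$. Call an excursion of length $\ell\ge\sqrt n$ *sharp* if
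$$
|s|\le\tau,\qquad|X_1|,|X_\ell|\le B+1,\qquad\sum_{d_i\le m}d_ie^{-g_i}\le\delta,\qquad g_i\ge m^{1/10}\text{ whenever }d_i>m.
$$
By Lemma 2.5(a), there is an absolute constant $d$ such that, with probability at least $1/2$, a random excursion of length $\ell-2$ has $|s|\le\tau/2$ and $g_i\ge d_i^{1/10}$ for all $d_i\ge d$. Prepend an increment in $[-B-1,-B]$ and append one in $[B,B+1]$. Every old gap grows by at least $B-1$, so the result is sharp if $B$ is large. Thus $\ell$ independent steps form a sharp excursion with probability at least $c/\ell$. In other words, a random excursion is sharp with probability at least $c$.

Let $k=\lfloor c_0L^{1/3}\rfloor$, with $c_0$ chosen at the end. Require that $X_1,-X_n\in[B,B+1]$ and that the walk on $[1,n-1]$ has exactly $k$ faces, all sharp. Apply Lemma 2.4 to these $n-2$ steps, with $\ell_1,\dots,\ell_{k-1}\in[\sqrt n,n/(2k)]$. The required event has probability at least
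$$
\frac{c^k(L/3)^{k-1}}{k!\,n}.\tag{6}
$$
Denote the vertices by $1=v_0<\dots<v_k=n-1$. Define their windows within $\{0,\dots,n\}$, and the vectors $Z_v$, as in Section 2.3.

**Step 2: Ordering the marks.** Put
$$
\varepsilon_v=\sum_{i\in I_v}|i-v|\,e^{V_i-V_v}(1+p_{i+1}+q_i).
$$
This does not involve $z_v=(p_{v+1},q_v)$. Condition on the increments. By Lemma 2.3(b), (c) and Markov's inequality, with probability at least $c$ we have
$$
p_v,q_{v+1}\in[1,2]\quad\text{and}\quad\varepsilon_v\le C_1\delta,
$$
where $C_1$ is independent of $\delta$ and $B$.

Condition also on all marks except $z_v$. Then $z_v$ has density at least $c$ on $[1,4]^2$, and $Z_v=(z_v+O(\delta))/(1+O(\delta))$ with error terms independent of $z_v$. For small $\delta$, with probability at least $c/k^2$ we therefore also have
$$
z_{v_j}\in[1,4]^2,\qquad\big|Z_{v_j}-(2+j/k,\,2)\big|\le\frac1{100k}.\tag{7}
$$
The windows are conditionally independent. With (6), all these conditions and $\Omega$ hold together with probability at least
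$$
\frac{(cL/k^3)^k}{nL^2}-O(n^{-2}).
$$
For small $c_0$ this exceeds $n^{-1}\exp(cL^{1/3})$.

**Step 3: These parameters preclude multistationarity.** Put $\alpha_i=w_i(t)(1+\sigma p_{i+1})$ and $\beta_i=w_i(t)(1+\sigma q_i)$. Since $G=t+\log\sum\alpha_i-\log\sum\beta_i$, Lemma 2.1 reduces the claim to
$$
\sum_{i,j}(1+i-j)\,\alpha_i\beta_j\ge0\qquad\text{for all }t\in\mathbb R,\ \sigma>0.\tag{8}
$$

First let $|t|\le m^{-2}$. Let $\alpha^v,\beta^v$ be the sums of $\alpha_i,\beta_i$ over $I_v$. Both are at least $(1+\sigma)w_v$. Moreover,
$$\sum_{i\in I_v}|i-v|\alpha_i\le2\varepsilon_v(1+\sigma)w_v\le\alpha^v/4,$$
and likewise for $\beta$. So the terms of (8) with both indices in windows add up to at least
$$
\frac12\Big(\sum_v\alpha^v\Big)\Big(\sum_v\beta^v\Big)+\sum_{v<v'}(v'-v)\big(\alpha^{v'}\beta^v-\alpha^v\beta^{v'}\big).
$$
Here $\alpha^v/\beta^v=(1+\sigma\tilde P_v)/(1+\sigma\tilde Q_v)$, where $(\tilde P_v,\tilde Q_v)=Z_v+O(1/m)$. By (7), both $\tilde P_v-\tilde Q_v$ and $\tilde P_v/\tilde Q_v$ increase with $v$. Comparing the coefficients of $\sigma$ and $\sigma^2$ shows that each term of the second sum is nonnegative.

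The first term is at least $\frac12(1+\sigma)^2\max_vw_v^2$. An index outside the windows has $w_i\le\exp(-m^{1/10})\max_vw_v$. On $\Omega$, the remaining terms of (8) thus have total size at most $n^{10}\exp(-m^{1/10})(1+\sigma)^2\max_vw_v^2$. This proves (8) for $|t|\le m^{-2}$.

Now let $t<-m^{-2}$. For $2\le j\le m+1$ we have $w_j\le e^tw_1e^{V_j-V_1}$. For larger $j$ we have $w_j\le e^tw_1\exp(-g_j-j/(2m^2))$, where $g_j$ is the gap to the majorant. In the latter case $g_j\ge m^{1/10}$ or $j\ge\sqrt n/2$. Using also $w_0\le e^{-t}w_1$, we obtain
$$
\sum_{j\ge2}j\,w_j(1+p_{j+1}+q_j)\le3C_1\delta\,e^tw_1,\qquad\sum_i\alpha_i\le9(1+\sigma)e^{-t}w_1.
$$
The negative terms of (8) have $j\ge2$ and $|1+i-j|\le j$. Their total size is at most $27C_1\delta(1+\sigma)^2w_1^2$. For small $\delta$ this is less than the term $\alpha_1\beta_1$. The case $t>m^{-2}$ is the mirror image. $\square$

Theorem 3.1 shows that monostationarity cannot be explained by the dual phosphorylation networks contained in the system. If all consecutive two-site subnetworks preclude multistationarity, then by Example 2.2 the ratios $\kappa_{6i}/\kappa_{6i-3}$ are nondecreasing. This has probability $1/n!$. Hence, in all but a vanishing fraction of $\mathcal M_n$, some two-site subnetwork enables multistationarity on its own.

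### 3.2 The Typical Number of Steady States

Fix $E_T,F_T,S_T>0$ and let $N_n$ be the number of positive steady states.

To describe the limit, take steps $1,2,\dots$ with law $\mathbb P^\downarrow$. Let the steps $\dots,-1,0$ be the mirror image of an independent copy. With $V_0=0$ and $V_i-V_{i-1}=X_i$, let $\zeta$ be the law of
$$
\sum_{i\in\mathbb Z}e^{V_i}z_i\Big/\sum_{i\in\mathbb Z}e^{V_i}.
$$
Both sums converge almost surely, by Lemma 2.3(c) and the bound $\mathbb Ee^{V_i}\le C|i|^{-3/2}$ that follows from Lemmas 2.5(a) and 2.6. The law $\zeta$ does not depend on the total amounts. Let $\chi(Z,Z')$ be the number of zeros of $\Psi$ on the segment from $Z$ to $Z'$.

**Theorem 3.2.** *In probability,*
$$
\frac{N_n}{\log n}\longrightarrow\gamma:=\iint\chi(Z,Z')\,d\zeta(Z)\,d\zeta(Z')\le2.
$$
*Moreover:*

*(i) $\gamma>0$ if and only if $S_T>|E_T-F_T|$.*

*(ii) If $E_T=F_T$, then $\gamma=1/2$ for every $S_T$.*

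*(iii) If $S_T<|E_T-F_T|$, then $N_n$ is bounded in probability.*

*Proof.* **Step 1: Zeros away from $t=0$.** We show that the number of zeros of $H$ with $|t|\ge t_0$ is bounded in probability for each fixed $t_0>0$. We also show that, with high probability, there are $o(L)$ zeros with $|t|\ge\eta:=\tau^2$. By mirror symmetry it suffices to consider $t<0$.

Every zero of $H$ is a zero of
$$
\Pi(e^t)=\Big(\sum_iw_i(t)\Big)^2R(e^t,Z(t)).
$$
Here $\Pi$ is a polynomial with $\Pi(u)=-E_Tp_1u+O(u^2)$. For $\operatorname{Re}z\le0$,
$$
|\Pi(e^z)|\le C\,T(\operatorname{Re}z)^2,\qquad\text{where }T(t)=\sum_iw_i(t)(1+p_{i+1}+q_i).
$$
By the law of large numbers, $T(-t_0/2)$ is bounded in probability. Jensen's formula for $\Pi(u)/u$ on the disc $|u|\le e^{-t_0/2}$ gives the first claim.

It remains to treat $[-1,-\eta]$. Put $M(t)=\max_i(V_i+ti)\ge0$. With high probability the following hold.

- $V_i\le\eta i/8$ for all $i\ge\eta^{-3}$, by Chernoff's bound.
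- $p_i,q_i,e^{|X_i|}\le i^4/\eta$ for all $i\ge1$, by Lemma 2.3(a).
- $M$ has at most $L^{1/3}$ breakpoints in $t\le-\eta/4$. Indeed, these correspond to faces of slope at least $\eta/4$, whose expected number is $O(\log m)$.

For $t\le-\eta/4$, the maximum $M(t)$ is then attained at some $v<\eta^{-3}$, and $T(t)\le\eta^{-C}e^{M(t)}$.

Subdivide dyadically toward $0$ and toward the breakpoints. This covers $[-1,-\eta]$ by $O(L^{1/3}\log m)$ intervals $[t-r,t+r]$, determined by $\mathcal X$, with $t\in[-1,-\eta]$ and $r\le|t|/4$. For each of them, either $M$ is affine on $[t-2r,t+2r]$ or $r\le\eta^3$. In both cases, with $v$ a maximizer at the center $t$,
$$
\big|\Pi(e^z)e^{-2v(z-t)}\big|\le\eta^{-C}e^{2M(t)}\qquad\text{for }|z-t|\le2r.
$$

At the center we have $|\Pi(e^t)|\ge e^{2M(t)}|R(e^t,Z(t))|$. The conditions on the increments alone imply that $p_{v+1}$ and $q_{v+1}$ enter $Z(t)$ with coefficients at least $\eta^C$. By Lemma 2.3(b) and (3),
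$$
\mathbb P\big(|R(e^t,Z(t))|\le\varepsilon\mid\mathcal X\big)\le\eta^{-C}\sqrt\varepsilon.
$$
So, for a large constant $C'$, with high probability $|R|\ge\eta^{C'}$ at all centers. Jensen's formula gives $O(\log m)$ zeros per interval, and $O(L^{1/3}\log^2m)=O(L^{5/6})$ zeros in total.

**Step 2: The inner faces.** By (4) and the remarks after Lemma 2.4, with high probability $\Omega$ holds and there are $(1+o(1))L$ inner faces, all regular.

The number of faces with length in $[\tau^{-5/2},\tau^{-7/2}]$ tends to infinity in probability. Each has its slope in $[\eta,\tau]$ with probability tending to $1/2$, and the same holds for $[-\tau,-\eta]$. So, with high probability, the intervals $[t_v,t_{v'}]$ between adjacent clean vertices cover $[-\eta,\eta]$.

Lemma 2.5(b) gives $D_v\le L^C$ for all clean vertices with high probability. By Lemma 2.7(b) and (3), we may then also assume, with a larger $C$, that
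$$
|Z_v|\le L^C\quad\text{and}\quad|R(1,Z_v)|\ge L^{-C}\qquad\text{for all clean }v.\tag{9}
$$

**Step 3: Crossing one face.** Let $v<v'$ be adjacent clean vertices, $\ell=v'-v$ and $t\in[t_v,t_{v'}]$. Every $i\notin I_v\cup I_{v'}$ satisfies $w_i\le\exp(-m^{1/10})\max(w_v,w_{v'})$. For $v<i<v'$ this follows from regularity. For the other indices it follows from Lemma 2.7(a) and monotonicity in $t$. Put
$$
\lambda(t)=\frac{A_{v'}w_{v'}(t)}{A_vw_v(t)+A_{v'}w_{v'}(t)}.
$$
Then $\lambda'=\ell\lambda(1-\lambda)$, and both $\lambda(t_v)$ and $1-\lambda(t_{v'})$ are at most $1/n$.

On $I_v$, the function $e^{t(i-v)}-1$ and its first two derivatives with respect to $\ell t$ are $O(m^{-9})$. The same holds on $I_{v'}$. Hence
$$
Z(t)=(1-\lambda)Z_v+\lambda Z_{v'}+O(m^{-8}),\tag{10}
$$
and the error bound also holds for the first two derivatives with respect to $\ell t$.

We claim that $H$ has at most two zeros in $[t_v,t_{v'}]$. By (9) and (10), $R(e^t,Z(t))=\rho(\lambda)+O(m^{-7})$, where $\rho$ is a polynomial of degree at most two. Its coefficients are bounded by a power of $L$, and $|\rho(0)|,|\rho(1)|\ge h:=L^{-C}$. Zeros can therefore occur only where $\lambda(1-\lambda)$ exceeds a fixed power of $1/L$. On that interval the error is $O(m^{-6})$ in the $C^2$ norm with respect to $\lambda$. There are three cases.

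- If $|\rho''|\ge h/8$, the perturbed function is strictly convex or strictly concave.
- If $|\rho''|<h/8$ and $|\rho'(0)|\ge h/4$, it is strictly monotone.
- Otherwise it has no zero.

This proves the claim.

Let $\mathcal U$ be the set of pairs $(Z,Z')$ such that $R(1,Z)R(1,Z')\ne0$ and the restriction of $\Psi$ to the segment has only simple zeros. This set is open. On it, $\chi$ is locally constant and at most $2$, because $\{\Psi=0\}$ lies in the conic $R(1,\cdot)=0$. By (2), $d\Psi$ never vanishes, so $\{\Psi=0\}$ is a smooth curve or empty. Sard's theorem, applied to its radial projection from $Z$, shows that $\mathcal U$ has full Lebesgue measure.

Suppose that $(Z_v,Z_{v'})$ lies in a fixed compact subset of $\mathcal U$. By (10),
$$H(t)=\Psi\big((1-\lambda)Z_v+\lambda Z_{v'}\big)+o(1)$$
uniformly, together with the first derivative with respect to $\ell t$. So for large $n$, $H$ has exactly $\chi(Z_v,Z_{v'})$ zeros in $[t_v,t_{v'}]$.

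**Step 4: Averaging over the faces.** Fix $r$, and define $Z_v^{(r)}$ and $\zeta^{(r)}$ by truncating all sums at distance $r$ from the vertex. By Lemma 2.6, each face of length at least $m^{10}$ can be coupled with two independent $\mathbb P^\downarrow$-sequences that are independent of its slope. With probability $1-o(1)$, they agree with its first $r+1$ steps and the mirror image of its last $r+1$ steps. We do this independently for the different faces.

The slopes alone determine which faces are inner and how they are ordered. So, with high probability, the sequence $(Z_v^{(r)})$ agrees outside $o(L)$ positions with an independent sequence of law $\zeta^{(r)}$. The empirical distribution of its consecutive pairs therefore converges weakly, in probability, to $\zeta^{(r)}\otimes\zeta^{(r)}$.

By Lemmas 2.3(c) and 2.5(a), each face satisfies
$$
\mathbb E\Big[\sum_{d_i>r}e^{-g_i}(1+p_{i+1}+q_i);\ |s|\le\tau\Big]\le Cr^{-1/2}.
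$$
Hence $|Z_v-Z_v^{(r)}|\le r^{-1/4}(1+|Z_v^{(r)}|)$, except at an expected number $O(r^{-1/4}L)$ of clean vertices. Letting $r\to\infty$ shows that the empirical distribution of the pairs $(Z_v,Z_{v'})$ converges to $\zeta\otimes\zeta$ in the same sense.

In the definition of $\zeta$, condition on everything except $z_0=(p_1,q_0)$. The conditional law has a positive density on a translate of the positive quadrant. In particular, $\zeta$ is absolutely continuous and $(\zeta\otimes\zeta)(\mathcal U)=1$. Exhaust $\mathcal U$ by compact sets, and use the bound of two zeros for pairs outside them. Steps 1–3 then give $N_n/L\to\gamma$.

**Step 5: The constant.** If $E_T=F_T$, then $\Psi$ has the sign of $P-Q$. By mirror symmetry, $\zeta$ gives mass $1/2$ to each side of the diagonal. This proves (ii).

Suppose $S_T\le|E_T-F_T|$, say $E_T-F_T\ge S_T$. Then (1) gives $x_E>E_T-S_T\ge F_T>x_F$. So $\Psi<0$ everywhere and $\gamma=0$. If $E_T-F_T>S_T$, every steady state has $t>\log((E_T-S_T)/F_T)>0$, and Step 1 proves (iii).

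Finally, suppose $S_T>|E_T-F_T|$. Fix $Q$ and let $P\to\infty$ in (1). Along a sequence on which $\sigma$ stays away from $0$, we have $x_E\to0$, while $x_F\ge F_T/(1+S_TQ)$. Along a sequence on which $\sigma\to0$, we have $x_F\to F_T$ and $x_E\to E_T-S_T<F_T$. Thus $\Psi>0$ for large $P$. Symmetrically, $\Psi<0$ for fixed $P$ and large $Q$. Every translate of the quadrant meets both open sets, so $\gamma\ge2\,\zeta(\Psi>0)\,\zeta(\Psi<0)>0$. $\square$

## 4 Conclusion

Monostationarity occupies about half of the parameter cube for two sites, but only a fraction $n^{-1+o(1)}$ for $n$ sites. Above the threshold $S_T=|E_T-F_T|$, a network with many sites is multistationary with high probability, without any tuning of the total amounts. Its number of steady states is nevertheless logarithmic, far below the linear number reached by special parameters. This confirms, for the uniform measure, the order of growth suggested by the analogy in [19].

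Several questions remain. Our results are asymptotic and give no numerical estimates for small $n$. We expect the lower bound in Theorem 3.1 to have the correct order in the exponent, but we have not removed the $\varepsilon$ from the upper bound. The sharp constant may solve a variational problem of the kind that governs increasing sequences of random points [7]. Finally, we have counted steady states without deciding which of them are stable.

## Appendix A: Estimates for Excursions

*Proof of Lemma 2.5.* Fix $\theta<\theta_1<\theta_2<1$. For small $|s|$, tilt $f$ exponentially so that its mean is $s$ [6, §2.2]. Let $f_s$ be the density of $s-X$ under the tilted law. If $s_0$ is small, the densities $f_s$ with $|s|\le s_0$ are centered and satisfy $f_s(y)\le Ce^{-\theta_2|y|}$. In particular, their variances are bounded below.

On the hyperplane $\sum x_i=\ell s$ we have $\prod f(x_i)=e^{-\ell I(s)}\prod f_s(s-x_i)$, where the Cramér rate function satisfies $I(s)\ge cs^2$. The change of variables to $(s,g_1,\dots,g_{\ell-1})$ has Jacobian $\ell$. For a random excursion, these variables therefore have density
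$$
\ell^2e^{-\ell I(s)}\prod_{i=1}^\ell f_s(g_i-g_{i-1})\qquad\text{on }g_1,\dots,g_{\ell-1}>0,\tag{11}
$$
where $g_0=g_\ell=0$. The prefactor has integral at most $C\ell^{3/2}$ over $|s|\le s_0$.

We use the usual ballot estimate (see, e.g., [2]) and check that it is uniform in $s$. Let $Y$ be a walk with increment density $f_s$, or its reflection. Sparre Andersen's identity and the Berry–Esseen theorem [8] give, for $0<z<1$,
$$
\sum_{j\ge0}z^j\,\mathbb P(Y_1,\dots,Y_j>0)=\exp\sum_{j\ge1}\frac{z^j}j\mathbb P(Y_j>0)\le C(1-z)^{-1/2}.
$$
So $Y$ stays positive up to an independent geometric time of mean $j$ with probability at most $C/\sqrt j$.

Each descending ladder height exceeds $c$ with probability at least $c$. The expected number of ladder points in $[-x,0]$ is thus at most $C(1+x)$. Split the path at its minimum before the geometric time. That time is at least $j$ with probability at least $1/e$, so
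$$
\mathbb P\big(\min_{i\le j}Y_i\ge-x\big)\le C(1+x)/\sqrt j.
$$

By [17], a sum of $j$ independent variables with densities bounded by $K$ has density at most $CK/\sqrt j$. Cut a path of $j$ steps from $x\ge0$ to $y\ge0$ into three nearly equal parts. Apply the last display to the first part and to the reversed last part, and the density bound to the middle part. The density of going from $x$ to $y$ while staying positive is at most
$$
C(1+x)(1+y)\,j^{-3/2}.\tag{12}
$$

Let $0=i_0<i_1<\dots<i_r<i_{r+1}=\ell$. By (11) and (12), the density of $(g_{i_1},\dots,g_{i_r})$ on $|s|\le s_0$ is at most
$$
C^{r+1}\ell^{3/2}\prod_{j=1}^r(1+y_j)^2\prod_{j=0}^r(i_{j+1}-i_j)^{-3/2}.
$$
The case $r=1$ gives the density bound in (a). The second part of (a) follows by summing $Cd_i^{3/10-3/2}$ over $d_i\ge d$.

The last product has sum at most $C_r\ell^{-3/2}$ over all choices of indices, because one of the differences is at least $\ell/(r+1)$. Hence all moments of $\sum_ie^{-g_i}$ on $|s|\le s_0$ are bounded uniformly in $\ell$.

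Finally, keep the first $r$ and the last $r$ factors in (11), and apply (12) to the others. For $\ell>2r$ this gives
$$
\mathbb E\Big[\exp\Big(\theta_1\sum_{i\le r\text{ or }i>\ell-r}|X_i|\Big);\ |s|\le s_0\Big]\le C_r.\tag{13}
$$
Hölder's inequality and (13) with $r=1$ prove (b). $\square$

*Proof of Lemma 2.6.* Restrict the excursion to $[r,\ell-r]$. Let $[a,\ell-a']$ be the face of the restricted walk that contains $\ell/2+1/4$.

The pair $(a,a')$ is bounded in probability. Indeed, $s\to0$ in probability, and $g_r,g_{\ell-r}$ are bounded in probability by (13). Every vertex of the restricted majorant has gap at most $\max(g_r,g_{\ell-r})$. By Lemma 2.5(a), such gaps are unlikely far from the ends.

Now fix $a,a'\ge r$ and consider $\ell$ unconditioned steps. They form an excursion with these values of $a,a'$ exactly when the middle $\ell-a-a'$ steps form an excursion, of slope $s'$ say, and
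$$
V_i<si\quad(1\le i\le a),\qquad V_i<V_a+s'(i-a)\quad(r\le i<a),
$$
together with the mirrored inequalities at the other end. The condition on the middle steps has probability $1/(\ell-a-a')$. It is independent of $s'$ and of the other steps.

Since $s,s'\to0$ in probability, the displayed inequalities agree, up to probability $o(1)$, with the event
$$
B_a=\{V_i<0\text{ for }1\le i\le a,\quad V_i<V_a\text{ for }r\le i<a\}.
$$
By the local limit theorem for bounded densities [8], $V_\ell$ is asymptotically independent, in total variation, of any fixed number of steps. Now divide by the probability $1/\ell$ of an excursion. On the event that $(a,a')$ takes the given value, the law of the two ends and the slope is within $o(1)$ of the product of $\mathbb P(\,\cdot\cap B_a)$, the mirror image of $\mathbb P(\,\cdot\cap B_{a'})$, and the law of $s$.

Since $(a,a')$ is bounded in probability, we may sum over its values. The limit at each end is $\sum_{a\ge r}\mathbb P(\,\cdot\cap B_a)$, restricted to the first $r$ steps. The square of its total mass is $1$, so it is a probability measure. As limits of marginals, these measures are consistent in $r$, and they define $\mathbb P^\downarrow$. The events $B_a$ depend only on the increments, which proves the assertion about the marks. $\square$
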